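\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\code}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\E[\mathrm{Regret}(T)]}

\title{Slope-Free Regret and the Alignment Threshold\\ of Thompson Sampling for Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the actions of a $d$-dimensional logistic bandit must be aligned with its parameters for the slope $\beta$ to be harmless. For alignment constant $\alpha$, \citet{G24} stated a Bayesian regret bound of order $(d/\alpha)\sqrt{T\log(\beta T/d)}$ for Thompson Sampling. We prove the bound $Cd\sqrt T+B(d,\alpha)$ for every prior, where $C$ is universal and the explicit term $B$ depends on neither $\beta$ nor $T$. If $1-\alpha\le 1/(100\sqrt d)$, then $B$ can be dropped, and the regret is at most $Cd\sqrt T$ at every horizon and every slope. This rate is optimal. The term $B$ is polynomial in $d$ whenever $1-\alpha=O(1/\sqrt d)$, and beyond this threshold no algorithm has regret $\mathrm{poly}(d,\log\beta)\,T^{1-\epsilon}$. In particular, the earlier bound is false in high dimension for each fixed $\alpha<1$, so an additive term is necessary.
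\end{abstract}

\section{Introduction}
\label{sec:intro}

In a logistic bandit, an agent repeatedly picks an action $A_t\in\cA$ and sees a binary reward with log-odds $\beta\ip{A_t}{\Theta}$. The slope $\beta>0$ is known, the parameter $\Theta\in\cO$ is not, and $\cA$ and $\cO$ are subsets of the unit ball of $\R^d$. The agent's regret is the reward it loses by not knowing $\Theta$.

Early guarantees for Thompson Sampling (TS) \citep{T33} in this model grow like $e^\beta$ \citep{RV14}. For optimistic algorithms, this factor has been moved to a lower-order term, and the leading term adapts to the variance of the best action \citep{F20,AFC21,LYJ24}. \citet{AFC21} trace the remaining factor $e^\beta$ to \emph{detrimental arms}, which almost always return zero, and remove it for some action sets, including the ball. \citet{PAJ26} prove a variance-sensitive bound for a frequentist version of TS after a warm-up. All these bounds still depend on $\beta$ and contain logarithms of $T$ (see Table~\ref{tab}).

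Our starting point is the information-theoretic analysis of \citet{RV16} and \citet{DV18}. In that framework, \citet{DMV19} introduced the alignment constant $\alpha=\min_{\theta\in\cO}\max_{a\in\cA}\ip a\theta$ and a combinatorial quantity $\eta$, the fragility dimension, and stated a slope-free bound in terms of both. \citet{G24} pointed out gaps in that proof. Their own main theorem dispenses with $\eta$ and reads
\begin{equation}
\label{eq:old}
\Reg\le \frac{3d}{\alpha}\sqrt{T\log\sqrt{3+6\beta T/d}} .
\end{equation}
It is derived from a bound of $\frac92d\alpha^{-2}$ on the information ratio. The journal version \citep{G26} states the value $16d\alpha^{-2}$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||l|l|}
\hline
\textbf{Algorithm}&\textbf{Order of the regret bound}&\textbf{Note}\\
\hline\hline
TS \citep{RV14}&$e^\beta d\sqrt T\log^{3/2}T$&Bayesian\\ \hline
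TS \citep{DMV19}&$\alpha^{-1}\sqrt{d\max(d,\eta)T\log(T/\alpha)}$&proof disputed\\ \hline
TS \citep{N22}&$\sqrt{d|\cA|T\log(\beta T)}$&finite $\cA$\\ \hline
Optimism \citep{LYJ24}&$\tilde O\big(d\sqrt{e^{-\alpha\beta}T}+e^\beta d^2\big)$&frequentist\\ \hline
TS \citep{G24}&$(d/\alpha)\sqrt{T\log(\beta T/d)}$&fails for fixed $\alpha<1$\\ \hline
TS (Theorem~\ref{thm:main}a)&$d\sqrt T+B(d,\alpha)$&all $\alpha>0$\\ \hline
TS (Theorem~\ref{thm:main}b)&$d\sqrt T$&$1-\alpha\le 1/(100\sqrt d)$\\ \hline
\end{tabular}
\caption{Regret bounds for logistic bandits.}
\label{tab}
\end{table}

We remove the factor $1/\alpha$ and the whole logarithm from \eqref{eq:old}, and we find the range of $\alpha$ in which a bound of this kind can hold. The contributions are the following.
\begin{itemize}
\item For every prior and slope, TS has regret at most $Cd\sqrt T+(2d/(\alpha\ell))^{C\ell}$, where $\ell=\max\{1,d(1-\alpha)^2\}$. The second term is not needed if $1-\alpha\le1/(100\sqrt d)$.
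\item The rate $d\sqrt T$ and the scale $1-\alpha\asymp1/\sqrt d$ are optimal among all algorithms. For fixed $\alpha<1$, the additive term has to be exponential in $d$. The hard instances are of the type used by \citet{DMV19}. We show that a slope of order $d$ suffices for them, which contradicts \eqref{eq:old}.
\item The cost of misalignment is a packing number: we bound it from above and from below by sizes of spherical codes with inner products below $(1-\alpha)/(1+\alpha)$.
\end{itemize}
For linear bandits, a logarithm-free rate was obtained by \citet{G24b}, by chaining and for a two-step variant of TS. Our argument is different and applies to TS itself.

Sections~\ref{sec:setup} and~\ref{sec:ts} fix the model and the notation. Section~\ref{sec:results} gives the results, Section~\ref{sec:analysis} contains the core of the analysis, and Section~\ref{sec:conclusion} lists open questions. The remaining proofs are in the appendix.

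\section{Problem Setup}
\label{sec:setup}

Let $\cA$ be a compact subset and $\cO$ a Borel subset of the Euclidean unit ball of $\R^d$. The parameter $\Theta$ is drawn from a known prior on $\cO$, about which we assume nothing. Write $\sigma(x)=1/(1+e^{-x})$ and $X(a)=\beta\ip a\Theta$. Given $\Theta$, the past and the action $A_t$, the reward $R_t$ is Bernoulli with mean $\sigma(X(A_t))$. Fix a measurable selection $\pi_\star(\theta)\in\arg\max_{a\in\cA}\ip a\theta$, which need not be injective, and put $A^\star=\pi_\star(\Theta)$. The Bayesian regret is
\[
\Reg=\E\sum_{t=1}^T\big[\sigma(X(A^\star))-\sigma(X(A_t))\big].
\]

Throughout, $\alpha\in(0,1]$ satisfies $\ip{\pi_\star(\theta)}\theta\ge\alpha$ for all $\theta\in\cO$, and $b=\alpha\beta$. Writing $z^\circ=z/\|z\|$, the \emph{angular alignment} is $\bar\alpha=\inf_\theta\ip{\pi_\star(\theta)^\circ}{\theta^\circ}\ge\alpha$. The \emph{fragility dimension} $\eta$ is the largest number of parameters with $\ip{\pi_\star(\theta_i)}{\theta_j}<0$ for all $i\ne j$. We denote by $\code(k,\rho)$ the largest number of unit vectors in $\R^k$ with pairwise inner products less than $\rho$, and we set $\rho_\alpha=(1-\alpha)/(1+\alpha)$.

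The letters $C,c$ denote positive universal constants that may change from line to line. Logarithms are natural, and we assume $T\ge2$. Any subset of the unit ball can be partitioned into at most $(1+4/\delta)^d$ cells of diameter at most $\delta$. Since $|\sigma''|\le\sigma'$, we have $\sigma'(y)\le e^{|y-x|}\sigma'(x)$ for all $x,y$. Integrating, and using $1-\sigma(x)\le(1+e)\sigma'(x)$ for $x\ge-1$, gives
\begin{align}
|\sigma(y)-\sigma(x)|&\ge\tfrac12\sigma'(x)\min(1,|y-x|)&&\text{for all }x,y,\label{eq:siglow}\\
\sigma(y)-\sigma(x)&\le4\sigma'(x)\min(1,y-x)&&\text{for }y\ge x\ge-1.\label{eq:sigup}
\end{align}

\section{Thompson Sampling and the Information Ratio}
\label{sec:ts}

In round $t$, TS draws $\hat\Theta_t$ from the posterior of $\Theta$ and plays $A_t=\pi_\star(\hat\Theta_t)$. The history $H^t$ consists of the samples, actions and rewards before round $t$. A subscript $t$ on $\E$, $\bP$ or $\mi$ denotes conditioning on $H^t$. Under $\bP_t$, the variables $\hat\Theta_t$ and $\Theta$ are independent and have the same law. By the tower rule,
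\begin{equation}
\label{eq:match}
\text{for }s\le t,\text{ the actions }A_s,\ A_t\text{ and }A^\star\text{ have the same law under }\bP_s.
\end{equation}

For a fixed action $a$, let $\mi_t(Z;a)$ be the mutual information under $\bP_t$ between a variable $Z$ and the reward of $a$. Suppose that $Z$ is a function of $\Theta$, of $H^s$ and of noise independent of the whole interaction. The chain rule and data processing give
\begin{equation}
\label{eq:chain}
\sum_{t\ge s}\E_s[\mi_t(Z;A_t)]\le\mi_s(Z;\Theta),
\end{equation}
where the right side is the mutual information between $Z$ and $\Theta$ under $\bP_s$.

The information ratio $\Gamma_t$ is the squared expected regret of round $t$ under $\bP_t$, divided by $\E_t[\mi_t(\Theta;A_t)]$. It can be exponential in $d$ (Theorem~\ref{thm:lower}), so we compare regret with information only on some of the rounds. Define the predicted mean, log-odds and variance of an action by
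\[
p_t(a)=\E_t[\sigma(X(a))],\qquad x_t(a)=\sigma^{-1}(p_t(a)),\qquad v_t(a)=\sigma'(x_t(a)),
\]
and let $\Delta_t=\big(\sigma(\beta\ip{A_t}{\hat\Theta_t})-p_t(A_t)\big)_+$. Since $(A_t,\hat\Theta_t)$ has the law of $(A^\star,\Theta)$,
\begin{equation}
\label{eq:decomp}
\Reg\le\E\sum_{t=1}^T\Delta_t,\qquad\text{and}\qquad 0\le\Delta_t\le1-p_t(A_t).
\end{equation}
We call round $t$ \emph{fragile} if $x_t(A_t)<-1$, and write $F$ for the set of fragile rounds up to $T$. This is a Bayesian analogue of playing a detrimental arm. Whether a round is fragile is known before its reward is drawn.

\section{Main Results}
\label{sec:results}

The main theorem follows from three propositions. The first bounds the regret outside $F$, with no logarithm and no dependence on the slope.

\begin{proposition}
\label{prop:informative}
For all $\beta>0$, $\ \E\sum_{t\le T,\,t\notin F}\Delta_t\le Cd\sqrt{T/\alpha}$.
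\end{proposition}

The second shows that good alignment makes fragile rounds rare.

\begin{proposition}
\label{prop:fragile}
Let $k\in\{1,\dots,d\}$ satisfy $1-\bar\alpha\le\frac1{100}\sqrt{k/d}$. For all $\beta>0$,
\[
\E|F|\le C(144d/k)^{k+1/2}\log T .
\]
\end{proposition}

The third covers poor alignment and keeps $\alpha$ out of the leading term.

\begin{proposition}
\label{prop:general}
For all $\beta>0$, the regret of TS satisfies $\Reg\le Cd\sqrt T+(2/\alpha)^{Cd}$.
\end{proposition}

We prove the first two in Section~\ref{sec:analysis} and the third in Appendix~\ref{app:general}.

\begin{theorem}
\label{thm:main}
There is a universal constant $C$ such that the following holds for TS, for all $\cA,\cO$ with alignment at least $\alpha>0$, all priors, all $\beta>0$ and all $T$.
\begin{enumerate}
\item[(a)] With $\ell=\max\{1,d(1-\alpha)^2\}$,
\[
\Reg\le Cd\sqrt T+\Big(\frac{2d}{\alpha\ell}\Big)^{C\ell}.
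\]
\item[(b)] If $1-\alpha\le1/(100\sqrt d)$, then $\Reg\le Cd\sqrt T$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:decomp} and Proposition~\ref{prop:informative},
\begin{equation}
\label{eq:split}
\Reg\le Cd\sqrt{T/\alpha}+\E|F|.
\end{equation}
(b) If $T\le d^2$, the regret is at most $T\le d\sqrt T$. Otherwise Proposition~\ref{prop:fragile} with $k=1$ gives $\E|F|\le Cd^{3/2}\log T\le CdT^{1/4}\log T\le Cd\sqrt T$.

(a) Note that $1\le\ell\le d$. If $1-\alpha>1/100$, then $d\le10^4\ell$, and Proposition~\ref{prop:general} gives the claim. Otherwise apply Proposition~\ref{prop:fragile} with $k=\max\{1,\lceil10^4d(1-\alpha)^2\rceil\}\le d$. As $\ell\le k\le C\ell$, we have $B_0:=(144d/k)^{k+1/2}\le(2d/\ell)^{C\ell}$. Insert $B_0\log T\le4B_0T^{1/4}\le2\sqrt T+2B_0^2$ in \eqref{eq:split}.
\end{proof}

The additive term also disappears when the parameters are short but their directions can be played.

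\begin{corollary}
If $\theta^\circ\in\cA$ for all $\theta\in\cO$, then TS satisfies $\Reg\le Cd\sqrt{T/\alpha}$. In particular, the regret is at most $Cd\sqrt T$ if $\cO$ lies on the unit sphere and $\cO\subseteq\cA$.
\end{corollary}

\begin{proof}
Here $\bar\alpha=1$, so the proof of Theorem~\ref{thm:main}(b) applies.
\end{proof}

We turn to lower bounds, which are proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $d\ge5$.
\begin{enumerate}
\item[(a)] For each $T\ge d^2$, there is an instance with $\alpha=\beta=1$ on which every algorithm has Bayesian regret at least $(d-1)\sqrt T/11$.
\item[(b)] Let $\alpha\in(0,1)$ and $4\le N\le\code(d-1,\rho_\alpha)$. There is an instance with alignment $\alpha$ and $N$ actions on which every algorithm has Bayesian regret at least $\frac12\min(T,\lfloor N/4\rfloor)$ for all $T$. On this instance, TS has $\Gamma_1\ge cN/\log N$.
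\item[(c)] Let $s=(1-\alpha)/(1+3\alpha)$ and $q=\frac12\sqrt{d-1}$. Part (b) applies, with slope $\beta=\log(4N)/(\alpha s)$, to every integer $N$ with
\[
4\le N\le\max\big\{(1-s^2)^{-(d-2)/2},\ q^{sq}\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[The alignment threshold]
\label{cor:threshold}
Consider the $d$-dimensional instances with alignment at least $\alpha_d\in(0,1]$, as $d\to\infty$.
\begin{enumerate}
\item[(i)] TS has regret $O(d\sqrt T)$ if $1-\alpha_d\le1/(100\sqrt d)$. No algorithm has this guarantee if $1-\alpha_d\ge40/\sqrt{d-1}$.
\item[(ii)] TS has regret $Cd\sqrt T+\mathrm{poly}(d)$ if $\sqrt d\,(1-\alpha_d)$ is bounded. Otherwise, for every $\epsilon>0$, no algorithm guarantees regret $\mathrm{poly}(d,\log(2+\beta))\,T^{1-\epsilon}$.
\item[(iii)] For fixed $\alpha\in(0,1)$, the smallest additive term that can stand in Theorem~\ref{thm:main}(a) is $e^{\Theta(d)}$, and \eqref{eq:old} fails for all large $d$.
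\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main}. For the lower bounds, use Theorem~\ref{thm:lower}(c) at $T=\lfloor N/4\rfloor$, where the regret is at least $T/2$, and note that $s\ge(1-\alpha)/4$.

In (i), $sq\ge5$, so $T$ can be of order $d^{5/2}$. In (ii), take $\alpha=\max(\alpha_d,1/2)$ and $N=\lfloor q^{sq}\rfloor$. Along a subsequence, $N$ is superpolynomial in $d$ while $\beta$ is polynomial. In (iii), take $N=\lfloor(1-s^2)^{-(d-2)/2}\rfloor=e^{\Theta(d)}$. Then $\beta=O(d)$, so the right side of \eqref{eq:old} is $O(d^{3/2}\sqrt T)=o(T)$.
\end{proof}

With $\alpha$ defined as above, the same instances rule out any general bound of order $d\alpha^{-2}$ on the information ratio. In \citet[Appendices B and C]{G24}, the estimate of the ratio of variances at $\beta=\infty$ replaces a random factor inside a variance by a constant. This step can decrease the variance, and it is used for $\alpha=1$ as well. Our proofs do not rely on it.

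Finally, if a logarithm of $\beta T$ is allowed in the additive term, then the packing number of Theorem~\ref{thm:lower}(b), taken in one more dimension, also gives an upper bound. The proof is in Appendix~\ref{app:codes}.

\begin{theorem}
\label{thm:codes}
We have $\eta\le\code(d,\rho_\alpha)$, and for all $\beta>0$ the regret of TS satisfies
\[
\Reg\le Cd\sqrt{T/\alpha}+C\eta\,d^2\log^2\big((2+\beta)T\big).
\]
\end{theorem}

\section{Analysis}
\label{sec:analysis}

The link between regret and information is the truncated variance
\[
J_t(a)=v_t(a)\,\E_t\min\big(1,(X(a)-x_t(a))^2\big).
\]
Section~\ref{sec:mi} bounds it by the information about a noisy copy of $\Theta$, and Section~\ref{sec:sq} gives the inequality that relates it to the squared regret. Section~\ref{sec:sum} shows that it sums to $O(d)$ over each doubling of time when the log-odds are bounded; this is what removes $\log T$. Section~\ref{sec:fragile} counts the fragile rounds.

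\subsection{Lower bounding the mutual information}
\label{sec:mi}

As in \citet{DV18}, we measure information about a degraded version of $\Theta$. We degrade it with symmetric noise, which preserves the sign of its correlation with the reward.

\begin{lemma}
\label{lem:mi}
Let $X\in\R$ and $u\in[0,1]$ be random variables, and given them let $R$ be Bernoulli with mean $\sigma(X)$. Put $p=\E R$, $x=\sigma^{-1}(p)$ and $v=p(1-p)$. Let $\zeta$ be symmetric and independent of $(X,u,R)$, and suppose that $u$ and $X+\zeta$ are functions of a variable $Z$. For every $L\ge1$,
\[
v\,\E\Big[u\min\Big(1,\frac{(X-x)^2}{L^2}\Big)\Big]\le256\,\mi(Z;R)+8v\,\E[u]\,\frac{\E\zeta^2}{L^2}.
\]
\end{lemma}

\begin{proof}
Let $Y=(X-x)/L$, $m=\E[u\min(1,Y^2)]$ and $\nu=\E\zeta^2/L^2$. The claim is trivial if $\nu>1/8$. Otherwise $\bP(|\zeta/L|<1/2)\ge1/2$.

Let $\psi(y)=\max(-1,\min(1,y))$. The function $\bar\psi(y)=\E\psi(y+\zeta/L)$ is odd and nondecreasing, with slope at least $1/2$ on $[-1/2,1/2]$. So it has the sign of $y$, and $|\bar\psi(y)|\ge\frac14\min(1,|y|)$. The variable $W=u\,\psi(Y+\zeta/L)$ is a function of $Z$, and \eqref{eq:siglow} gives
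\[
\E[W(R-p)]=\E\big[u\,\bar\psi(Y)(\sigma(X)-\sigma(x))\big]\ge vm/8 .
\]
By Jensen's inequality in $\zeta$, $\E W^2\le\E[u\min(1,Y^2+\nu)]\le m+\nu\E u$.

Let $R'$ be an independent copy of $R$ and let $\lambda=1/16$. The Donsker--Varadhan inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ yield
\[
\mi(Z;R)\ge\lambda\E[W(R-p)]-\log\E e^{\lambda W(R'-p)}
\ge\frac{\lambda vm}8-\lambda^2v(m+\nu\E u)=\frac{v(m-\nu\E u)}{256}.\qedhere
\]
\end{proof}

\subsection{Upper bounding the squared expected regret}
\label{sec:sq}

The next lemma is a truncated form of the decoupling inequality of \citet{RV16} and \citet{DMV19}. The matrix in its proof is a regularized M-estimator of scatter \citep{M76}.

\begin{lemma}
\label{lem:dec}
Let $U,V$ be bounded random vectors in $\R^k$, let $w\ge0$ be a bounded random variable, and let $(U',V',w')$ be an independent copy of $(U,V,w)$. Then
\[
\E\big[w\min(1,|\ip UV|)\big]^2\le4k\,\E\big[ww'\min(1,\ip U{V'}^2)\big].
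\]
\end{lemma}

\begin{proof}
After tilting the law by $w/\E w$, we may assume $w=1$. Write $\|y\|_M^2=y^\top My$ and fix $K,\varepsilon>0$. The map
\[
M\mapsto\varepsilon I+K\,\E\frac{UU^\top}{\max(1,\|U\|^2_{M^{-1}})}
\]
is continuous and sends the compact convex set $\{\varepsilon I\preceq M\preceq\varepsilon I+K\E UU^\top\}$ into itself. By Brouwer's theorem it has a fixed point $M$. Multiplying the fixed-point equation by $M^{-1}$ and taking the trace gives $\E\min(1,\|U\|_{M^{-1}}^2)\le k/K$.

If $\|y\|_M\le1$, then $\ip Uy^2/\max(1,\|U\|^2_{M^{-1}})\le\min(1,\ip Uy^2)$ by Cauchy--Schwarz. Evaluating the fixed-point equation at $y/\max(1,\|y\|_M)$ therefore gives, for every $y$,
\[
\min(1,\|y\|_M^2)\le\varepsilon\|y\|^2+K\,\E\min(1,\ip Uy^2).
\]
Since $\min(1,|\ip UV|)\le\min(1,\|U\|_{M^{-1}}^2)+\min(1,\|V\|_M^2)$, we obtain
\[
\E\min(1,|\ip UV|)\le k/K+K\,\E\min(1,\ip U{V'}^2)+\varepsilon\E\|V\|^2 .
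\]
Let $\varepsilon\to0$ and optimize over $K$.
\end{proof}

\subsection{Summing over time without a logarithm}
\label{sec:sum}

\begin{lemma}
\label{lem:high}
Let $\cG\subseteq\cA$ and $D\ge0$ satisfy $\beta\ip a{\theta-\theta'}\le D$ for all $a\in\cG$ and $\theta,\theta'\in\cO$. For every $y\ge-1$,
\[
\E\sum_{t=1}^T\Delta_t\one\{A_t\in\cG,\ x_t(A_t)\ge y\}\le Cd\sqrt{e^{-y}(1+D)T}.
\]
\end{lemma}

\begin{proof}
Put $j_t=\E[J_t(A_t)\one\{A_t\in\cG\}]$. Apply Lemma~\ref{lem:dec} under $\bP_t$ to
\[
U=(\beta A_t,x_t(A_t)),\qquad V=(\hat\Theta_t,-1),\qquad w=v_t(A_t)\one\{A_t\in\cG,\ x_t(A_t)\ge y\}.
\]
Here $w'\le e^{-y}$. By \eqref{eq:sigup} and Jensen's inequality, the $t$-th term of the sum has expectation at most $8\sqrt{(d+1)e^{-y}j_t}$. It remains to show that $\sum_{t\le T}\sqrt{j_t}\le C\sqrt{d(1+D)T}$.

Fix a round $s$. Let $\Sigma_s$ be the covariance of $\Theta$ under $\bP_s$, let $\xi\sim\cN(0,I)$ be independent of everything else, and set
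\[
Z=\Theta+\sqrt\lambda\,\Sigma_s^{1/2}\xi,\qquad\lambda=e^{-2D}/64 .
\]
The capacity bound for the Gaussian channel, applied on the range of $\Sigma_s$, gives $\mi_s(Z;\Theta)\le\frac d2\log(1+1/\lambda)$.

Let $a\in\cG$ and $t\ge s$. The numbers $X(a)$, $x_s(a)$ and $x_t(a)$ lie in a common interval of length $D$. Hence $v_t(a)\le e^Dv_s(a)$, and since $\max(1,D^2)\le e^D$,
\[
v_t(a)\,\mathrm{Var}_s(X(a))\le e^Dv_s(a)\,\E_s(X(a)-x_s(a))^2\le e^{2D}J_s(a).
\]
Lemma~\ref{lem:mi} under $\bP_t$, with $u=L=1$ and $\zeta=\beta\ip a{Z-\Theta}$, now gives
\[
J_t(a)\le256\,\mi_t(Z;a)+J_s(a)/8 .
\]
Substitute $a=A_t$. By \eqref{eq:match}, $\E[J_s(A_t)\one\{A_t\in\cG\}]=j_s$. With $K=128d\log(1+64e^{2D})\le Cd(1+D)$, the chain rule \eqref{eq:chain} yields
\[
\sum_{t=s}^{2n}j_t\le K+nj_s/4\qquad\text{for all }s\le n .
\]

Let $\mu_n=\min_{s\le n}j_s$. Choosing the minimizing $s$, we get
\[
n\mu_{2n}\le\sum_{t=n+1}^{2n}j_t\le K+n\mu_n/4 .
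\]
As $\mu_1\le1/4$, induction gives $n\mu_n\le4K$ for all powers of two, and so $\sum_{t=n+1}^{2n}j_t\le2K$ for these $n$. By Cauchy--Schwarz on each block, $\sum_{t\le T}\sqrt{j_t}\le\frac12+\sum_{n=2^i<T}\sqrt{2Kn}\le C\sqrt{KT}$.
\end{proof}

We will use this lemma with $D=2\beta$ and $y=b/2-1$, so that $e^{-y}$ absorbs the slope. When $x_t(A_t)<b/2-1$, the sampled and predicted log-odds are far apart, and information at one coarse scale is enough.

\begin{lemma}
\label{lem:mid}
$\displaystyle\E\sum_{t=1}^T\Delta_t\one\{-1\le x_t(A_t)<b/2-1\}\le Cd\sqrt{T\log(2/\alpha)}$.
\end{lemma}

\begin{proof}
Partition $\cO$ into at most $(17/\alpha)^d$ cells of diameter at most $\alpha/4$, and let $Q$ be the cell of $\Theta$. Set $Z=(Q,\Theta+\tau\xi)$, with independent $\xi\sim\cN(0,I)$ and $\tau^2=\alpha^2/(1024(d+1))$. Then
\[
\mi(Z;\Theta)\le d\log\frac{17}\alpha+\frac d2\log\Big(1+\frac1{d\tau^2}\Big)\le Cd\log\frac2\alpha .
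\]
Work under $\bP_t$. Let $w=v_t(A_t)\one\{-1\le x_t(A_t)<b/2-1\}$, $\bar w_t=\E_tw$ and $L=1+b/4$. Draw $\tilde\Theta$ afresh from the posterior conditioned on the cell of $\hat\Theta_t$, and put
\[
U=(\beta A_t,x_t(A_t))/L,\qquad V=(\tilde\Theta,-1).
\]
Since $\beta\ip{A_t}{\tilde\Theta}\ge3b/4$, we have $\ip UV\ge1$ whenever $w>0$.

The variable $\tilde\Theta$ has the posterior law and is independent of $w$ given its cell. With $u(j)=\E_t[w\mid\hat\Theta_t\in\text{cell }j]$, Lemma~\ref{lem:dec} thus reads
\[
\bar w_t^2\le4(d+1)\,\E_t\Big[w\,u(Q)\min\Big(1,\frac{(X(A_t)-x_t(A_t))^2}{L^2}\Big)\Big].
\]
Apply Lemma~\ref{lem:mi} for each value $a$ of $A_t$, with $\zeta=\beta\tau\ip a\xi$. As $\E_tu(Q)=\bar w_t$ and $\beta/L\le4/\alpha$,
\[
\bar w_t^2\le4(d+1)\Big(256\,\E_t\mi_t(Z;A_t)+\frac{128\tau^2}{\alpha^2}\bar w_t^2\Big)
=1024(d+1)\,\E_t\mi_t(Z;A_t)+\tfrac12\bar w_t^2 .
\]
By \eqref{eq:sigup}, the sum in the lemma is at most $4\sum_t\E\bar w_t$. Cauchy--Schwarz and \eqref{eq:chain} bound this by $C\sqrt{dT\,\mi(Z;\Theta)}$.
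\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:informative}]
Apply Lemma~\ref{lem:high} with $\cG=\cA$, $D=2\beta$ and $y=b/2-1$, and use $(1+2\beta)e^{-\alpha\beta/2}\le3/\alpha$. Lemma~\ref{lem:mid} covers the other rounds outside $F$.
\end{proof}

\subsection{Bounding the number of fragile rounds}
\label{sec:fragile}

Few actions played in fragile rounds can be positively correlated with $\Theta$. We show this by an adaptive version of the PAC-Bayesian margin argument of \citet{LS02}.

\begin{lemma}
\label{lem:margin}
With probability at least $1-2/T$, $\ \sum_{t\in F}\ip{A_t^\circ}{\Theta^\circ}_+^3\le C\log T$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1]$, and let $n_\gamma$ be the number of $t\in F$ with $\ip{A_t^\circ}{\Theta^\circ}\ge\gamma$. Put $\tau^2=\gamma^2/(2\log T)$ and $\lambda=2/5$. Let $g_t$ be the mass that $\cN(\Theta^\circ,\tau^2I)$ gives to $\{z:\ip{A_t^\circ}z\ge\gamma\}$. Then $g_t\ge1/2$ in the rounds counted by $n_\gamma$, and $g_t\le1/T$ if $X(A_t)<0$. Define
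\begin{align*}
M_1&=\int\exp\Big(\sum_{t\in F}\one\{\ip{A_t^\circ}z\ge\gamma\}\big[\lambda(R_t-p_t(A_t))-\tfrac{\lambda^2}8\big]\Big)\,\cN(0,\tau^2I)(dz),\\
M_2&=\exp\Big(\sum_{t\in F}g_t\big[\lambda(\sigma(X(A_t))-R_t)-\tfrac{\lambda^2}8\big]\Big).
\end{align*}
The mean of $R_t$ is $p_t(A_t)$ given $(H^t,\hat\Theta_t)$, and it is $\sigma(X(A_t))$ given $(H^t,\hat\Theta_t,\Theta)$. Hoeffding's lemma in these two filtrations gives $\E M_1\le1$ and $\E M_2\le1$.

The relative entropy of $\cN(\Theta^\circ,\tau^2I)$ with respect to $\cN(0,\tau^2I)$ is $\gamma^{-2}\log T$. Applying the Donsker--Varadhan inequality to the integral $M_1$ and adding $\log M_2$, we find
\[
\sum_{t\in F}g_t\Big[\lambda\big(\sigma(X(A_t))-p_t(A_t)\big)-\frac{\lambda^2}4\Big]\le\log(M_1M_2)+\frac{\log T}{\gamma^2}.
\]
On $F$ we have $p_t(A_t)<\sigma(-1)<0.3$. So the bracket is at least $1/25$ if $X(A_t)\ge0$, and it is always at least $-1$. The left side is therefore at least $n_\gamma/50-1$. By Markov's inequality, $n_\gamma\le C\gamma^{-2}\log T$ with probability at least $1-2/T^2$.

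Take a union bound over $\gamma=2^{-i}$, $1\le i\le T$. The sum in the lemma is then at most $T8^{-T}+\sum_\gamma(2\gamma)^3n_\gamma\le C\log T$.
\end{proof}

The geometric step uses the moment inequalities of \citet{W74} and \citet{S74}. The difficulty is that we control $\ip{a_i}{\theta_j}$ only for $i<j$.

\begin{lemma}
\label{lem:geom}
Let $k\in\{1,\dots,d\}$, and let $a_i,\theta_i$ $(1\le i\le n)$ be unit vectors in $\R^d$ with $\ip{a_i}{\theta_i}\ge1-\frac1{100}\sqrt{k/d}$. If $\sum_{i<j}\ip{a_i}{\theta_j}_+^3\le K$ for each fixed $j$, then $n\le(1+2K)(144d/k)^{k+1/2}$.
\end{lemma}

\begin{proof}
Let $r=2k+1$. For vectors and matrices indexed by $\{1,\dots,n\}$, let $\|\cdot\|_r$ be the $L^r$ norm of a uniformly chosen entry. Put $G_{ij}=\ip{\theta_i}{\theta_j}$ and $g=\|G\|_r$.

The matrix $(G_{ij}^k)$ is the Gram matrix of the tensors $\theta_i^{\otimes k}$. Its trace is $n$ and its rank is at most $\binom{d+k-1}k\le(2ed/k)^k$. Hence $\sum_{i,j}G_{ij}^{2k}\ge n^2(k/(2ed))^k$, and $g\ge\|G\|_{2k}\ge\frac13\sqrt{k/d}$. In particular, $\|\theta_i-a_i\|^2\le\frac1{50}\sqrt{k/d}\le g/16$. Moreover, $\sum_{i,j}G_{ij}^r=\|\sum_i\theta_i^{\otimes r}\|^2\ge0$ and $r\ge3$ is odd. So the entrywise positive part of $G$ satisfies $\|G_+\|_r\ge2^{-1/3}g$.

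Next, let $z\in\R^d$ and $y_j=\ip z{\theta_j}$. By duality there is $h$ with $\|h\|_{r/(r-1)}=1$ and $\|y\|_r=\frac1n\sum_jh_jy_j$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\|y\|_r^2\le\|z\|^2\,\frac1{n^2}\sum_{i,j}h_ih_jG_{ij}\le\|z\|^2g .
\]
Applied to each row of $E_{ij}=\ip{\theta_i-a_i}{\theta_j}$, this gives $\|E\|_r\le g/4$.

Let $W$ be the symmetric matrix with $W_{ii}=1$ and $W_{ij}=\ip{a_i}{\theta_j}_+$ for $i<j$. Entrywise, $G_+\le W+|E|+|E^\top|$. Hence $\|W\|_r\ge(2^{-1/3}-\frac12)g\ge g/4$. The hypothesis gives $\|W\|_r^r\le(1+2K)/n$, so $n\le(1+2K)(4/g)^r$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fragile}]
Let $K=C\log T$ be the bound of Lemma~\ref{lem:margin}, and set $Y_t(\theta)=\sum_{s\in F,\,s<t}\ip{A_s^\circ}{\theta^\circ}_+^3$. The function $Y_t$ is determined by $H^t$, so
\[
\bP(Y_t(\hat\Theta_t)>K)=\bP(Y_t(\Theta)>K)\le2/T .
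\]
Delete from $F$ the rounds with $Y_t(\hat\Theta_t)>K$. Their expected number is at most $2$. The pairs $(A_t^\circ,\hat\Theta_t^\circ)$ of the remaining rounds satisfy the hypotheses of Lemma~\ref{lem:geom}.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The Bayesian regret of TS in logistic bandits is at most $Cd\sqrt T$ plus a term that depends only on $d$ and $\alpha$. Polynomial regret at all slopes is possible exactly when $1-\alpha=O(1/\sqrt d)$, and TS achieves it throughout this range.

Several questions remain. We have not optimized the constants, which are large. When $1/\sqrt d\ll1-\alpha\ll1$, our explicit upper and lower bounds on the logarithm of the additive term differ by a factor of order at most $\log(2d/\ell)$. By Theorems~\ref{thm:lower} and~\ref{thm:codes}, this gap is tied to estimates for spherical codes. It is also open whether $\beta$ can be removed from Theorem~\ref{thm:codes}, and whether the results hold with approximate posteriors.

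\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:general} treats arbitrary alignment (Proposition~\ref{prop:general}).
\item Appendix~\ref{app:lower} constructs the hard instances (Theorem~\ref{thm:lower}).
\item Appendix~\ref{app:codes} proves the upper bound in terms of spherical codes (Theorem~\ref{thm:codes}).
\end{itemize}

\section{Extension to arbitrary alignment}
\label{app:general}

We first bound the rounds with a low prediction, using the square-root potential of \citet{LS19}.

\begin{lemma}
\label{lem:low}
$\displaystyle\E\sum_{t=1}^T\Delta_t\one\{x_t(A_t)<b/2-1\}\le19\big(\sqrt T+(9/\alpha)^{2d}\big)$.
\end{lemma}

\begin{proof}
Partition $\cO$ into $n\le(9/\alpha)^d$ cells of diameter at most $\alpha/2$, and let $q_t(j)$ be the posterior mass of cell $j$. Given the action, let $p=p_t(A_t)$, and let $p_j$ be its posterior mean reward conditioned on $\Theta$ lying in cell $j$. By Bayes' rule,
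\begin{align*}
\E_t\big[\sqrt{q_{t+1}(j)}\,\big|\,\hat\Theta_t\big]&=\sqrt{q_t(j)}\Big(\sqrt{pp_j}+\sqrt{(1-p)(1-p_j)}\Big)\\
&\le\sqrt{q_t(j)}\Big(1-\tfrac12\big(\sqrt{1-p}-\sqrt{1-p_j}\big)^2\Big).
\end{align*}
Suppose that $\hat\Theta_t$ is in cell $j$ and $x_t(A_t)<b/2-1$. Then $1-p_j\le\sigma(-b/2)\le0.7\,\sigma(1-b/2)\le0.7(1-p)$, so the last factor is at most $1-\Delta_t/80$.

Let $r_t(j)=\E_t[\Delta_t\one\{\hat\Theta_t\in\text{cell }j,\ x_t(A_t)<b/2-1\}]$. Since $r_t(j)\le q_t(j)$, telescoping gives
\[
\E\sum_{t,j}r_t(j)^{3/2}\le80\sum_j\sqrt{q_1(j)}\le80\sqrt n .
\]
By the H\"older and Young inequalities, $\E\sum_{t,j}r_t(j)\le(nT)^{1/3}(80\sqrt n)^{2/3}\le19(\sqrt T+n^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Lemmas~\ref{lem:high} and~\ref{lem:low} give
\begin{equation}
\label{eq:crude}
\Reg\le Cd\sqrt{(1+2\beta)e^{-b/2}T}+19\big(\sqrt T+(9/\alpha)^{2d}\big).
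\end{equation}
If $\beta\ge\alpha^{-2}$, then $b\ge\sqrt\beta$ and \eqref{eq:crude} suffices. So assume $\beta<\alpha^{-2}$. Partition $\cA$ into $n\le(5/\alpha^2)^d$ cells of diameter at most $\alpha^2$. For each parameter, the log-odds vary by at most $1$ on a cell. Put
\[
\varepsilon=\alpha^2/200,\qquad m=\lceil\varepsilon^{-2}\log(2nT)\rceil,\qquad t_0=\lceil T^{3/4}\rceil .
\]
The regret never exceeds $T$. We may therefore assume $T\ge(2/\alpha)^{Cd}$, with $C$ so large that $nm\le T^{1/4}$. Then also $1/\alpha\le T^{1/4}$. By \eqref{eq:crude} and $(1+2\beta)e^{-b/2}\le3/\alpha$, the rounds before $t_0$ obey the claimed bound.

\emph{Step 1: rarely played cells.} Let $\mathcal U_t$ be the union of the cells played fewer than $m$ times before round $t$. These sets decrease with $t$, so \eqref{eq:match} gives
\begin{equation}
\label{eq:rare}
t_0\,\bP(A^\star\in\mathcal U_{t_0})\le\sum_{t\le t_0}\bP(A^\star\in\mathcal U_t)=\sum_{t\le t_0}\bP(A_t\in\mathcal U_t)\le nm .
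\end{equation}

\emph{Step 2: restricting the posterior.} Let $S$ be the set of $\theta\in\cO$ with the following property: in each cell outside $\mathcal U_{t_0}$, the average of $R_t-\sigma(\beta\ip{A_t}\theta)$ over the first $m$ plays lies in $[-\varepsilon,\varepsilon]$. This set is determined by $H^{t_0}$. By the Azuma--Hoeffding inequality, $\bP(\Theta\notin S)\le2ne^{-2m\varepsilon^2}\le T^{-2}$. Hence also $\bP(\hat\Theta_t\notin S)\le T^{-2}$ for $t\ge t_0$.

On the event $\Theta\in S$, start a second run of TS at round $t_0$, with prior $\bP_{t_0}(\cdot\mid\Theta\in S)$. We couple it to the first run, in the spirit of \citet{S21}. While the histories agree, the second run uses $\hat\Theta_t$ and $R_t$ if $\hat\Theta_t\in S$. Otherwise it draws a fresh sample and continues on its own. This is a valid coupling, because its posterior is that of the first run conditioned on $S$.

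The probability that $\Theta\notin S$ or that the runs separate is at most $(T+1)/T^2$, which costs at most $2$ in regret. It remains to bound the regret of the second run. Given $H^{t_0}$ and $\Theta\in S$, this run is TS with parameter space $S$, so \eqref{eq:decomp} and our lemmas apply to it. From now on, $A_t$ and $x_t$ refer to this run.

\emph{Step 3: local log-odds.} Let $y_0=\log(3/\alpha^2)>1$. Suppose that $a\notin\mathcal U_{t_0}$ and $|x_t(a)|\le y_0$. Let $h_-$ and $h_+$ be the infimum and supremum of $\beta\ip a\theta$ over $\theta\in S$. We claim that $h_+-h_-\le3$.

The definition of $S$ gives $\sigma(h_+-1)-\sigma(h_-+1)\le2\varepsilon$. Suppose $h_+-h_->3$. Since $x_t(a)\in[h_-,h_+]$, the interval $[h_-+1,h_+-1]$ contains a unit interval whose points are all within $2$ of $x_t(a)$. On it, $\sigma'\ge e^{-2-y_0}/4>2\varepsilon$, which is a contradiction.

\emph{Step 4: summing.} Each round of the second run belongs to one of four classes.
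\begin{itemize}
\item Rounds with $A_t\in\mathcal U_{t_0}$. By \eqref{eq:match} and \eqref{eq:rare}, their expected number is at most $Tnm/t_0\le\sqrt T$.
\item Rounds with $x_t(A_t)<-1$. These are covered by Lemma~\ref{lem:low}.
\item Rounds with $x_t(A_t)\ge y_0$. Since $(1+2\beta)e^{-y_0}\le1$, Lemma~\ref{lem:high} with $\cG=\cA$ and $D=2\beta$ bounds their contribution by $Cd\sqrt T$.
\item All other rounds. By Step 3, their actions lie in $\cG=\{a\in\cA:\sup_{\theta,\theta'\in S}\beta\ip a{\theta-\theta'}\le3\}$. Lemma~\ref{lem:high} with $D=3$ and $y=-1$ bounds their contribution by $Cd\sqrt T$.\qedhere
\end{itemize}
\end{proof}

\section{Constructing the hard instances}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All priors below are uniform.

(a) We use Assouad's method. Let $\varepsilon^2=T^{-1/2}$ and
\[
\cA=\cO=\Big\{\big(\varepsilon u,\sqrt{1-(d-1)\varepsilon^2}\big):u\in\{-1,1\}^{d-1}\Big\}.
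\]
Two points whose signs differ in $h$ places have inner product $1-2\varepsilon^2h$. Flipping one sign of the parameter thus changes every log-odds by $2\varepsilon^2$. The relative entropy between the two laws of the interaction is at most $T(2\varepsilon^2)^2/8=1/2$. By Pinsker's inequality, each sign of each action is wrong with probability at least $1/4$. Since $\sigma'\ge0.19$ on $[-1,1]$, the regret is at least $0.19\cdot2\varepsilon^2T(d-1)/4\ge(d-1)\sqrt T/11$.

(b) Take unit vectors $u_1,\dots,u_N\in\R^{d-1}$ with pairwise inner products below $\rho_\alpha$. The actions and parameters are the unit vectors
\[
a_i=\Big(\sqrt{\tfrac{1+\alpha}2}\,u_i,\ \sqrt{\tfrac{1-\alpha}2}\Big),\qquad
\theta_i=\Big(\sqrt{\tfrac{1+\alpha}2}\,u_i,\ -\sqrt{\tfrac{1-\alpha}2}\Big).
\]
Then $\ip{a_i}{\theta_j}=\frac{1+\alpha}2(\ip{u_i}{u_j}-\rho_\alpha)$. This equals $\alpha$ for $i=j$, and for some $\mu\in(0,\alpha]$ it is at most $-\mu$ for all $i\ne j$. Set $\beta=\log(4N)/\mu$. The optimal action has mean at least $1-1/(4N)$, and every other action has mean at most $1/(4N)$.

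Regret is nondecreasing in $T$, so assume $T\le N/4$. Fix the algorithm's internal randomness, and list the $T$ actions it would play if all rewards were zero. It can play the optimal action only if that action is on the list or a suboptimal play returns $1$. This has probability at most $T/N+T/(4N)\le5/16$. The regret is therefore at least $\frac{11}{16}\cdot\frac78T\ge T/2$.

In particular, the first round of TS has expected regret at least $1/2$. Every action has prior mean reward at most $5/(4N)$, so the entropy of its reward is at most $C(\log N)/N$. This gives $\Gamma_1\ge cN/\log N$.

(c) If $\ip{u_i}{u_j}\le s$ for $i\ne j$, we can take $\mu=\frac{1+\alpha}2(\rho_\alpha-s)=\alpha s$. It remains to find enough such vectors.

For a maximal family, the caps $\{u:\ip u{u_i}>s\}$ cover the unit sphere of $\R^{d-1}$. Each has normalized area at most $(1-s^2)^{(d-2)/2}$, which gives the first term of the maximum.

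For the second term we use the construction of \citet{D07}. Choose a prime $p\in[q,2q]$, so that $p^2\le d-1$. To each polynomial over $\mathbb F_p$ of degree at most $\lfloor sp\rfloor$, associate the normalized indicator vector of its graph in $\mathbb F_p^2$. Two graphs share at most $\lfloor sp\rfloor$ of their $p$ points, so the inner products are at most $s$. There are $p^{\lfloor sp\rfloor+1}\ge q^{sq}$ such polynomials.
\end{proof}

\section{Bounding the fragile rounds by spherical codes}
\label{app:codes}

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
Take parameters $\theta_i$ as in the definition of $\eta$, and put $u_i^\pm=\pi_\star(\theta_i)^\circ\pm\theta_i^\circ$. Then $\|u_i^-\|^2\le\rho_\alpha\|u_i^+\|^2$, and for $i\neq j$,
\[
\ip{u_i^+}{u_j^+}<\ip{u_i^-}{u_j^-}\le\rho_\alpha\|u_i^+\|\|u_j^+\| .
\]
Hence $\eta\le\code(d,\rho_\alpha)$. By \eqref{eq:split}, it remains to bound $\E|F|$.

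Partition $\cO$ into $n\le(1+64\beta)^{2d}$ cells, on each of which both $\theta$ and $\pi_\star(\theta)$ vary by at most $1/(16\beta)$. Discard the cells of prior mass zero. Let $Q$ be the cell of $\Theta$ and $q_t$ its posterior law. Choose a point $\theta_i$ in each cell, and put
\[
y_{ij}=\beta\ip{\pi_\star(\theta_i)}{\theta_j},\qquad B_j=\{i:y_{ij}<-3/8\}.
\]
Changing the chosen points changes $y_{ij}$ by at most $1/8$. If $x_t(a)<-1$, Markov's inequality gives $\bP_t(X(a)\ge-1/2)\le\sigma(-1)/\sigma(-1/2)\le3/4$. If $X(A_t)<-1/2$, the cell of $\hat\Theta_t$ lies in $B_Q$. Therefore
\begin{equation}
\label{eq:FB}
\E|F|\le4\sum_{t=1}^T\E\,q_t(B_Q).
\end{equation}

Set $\Lambda=2+\log(nT)$, $\kappa=1-1/\Lambda$ and
\[
S_t=\frac1T+\sum_{j\in B_Q}\Big(\frac{q_t(j)}{q_t(Q)}\Big)^\kappa .
\]
Condition on $(H^t,Q,\hat\Theta_t)$, and let $P_j$ be the posterior law of the reward of $A_t$ given that $\Theta$ lies in cell $j$. By Bayes' rule, round $t$ multiplies the $j$-th term of $S_t$ by a factor with mean
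\[
f_j(\kappa)=\sum_{r\in\{0,1\}}P_j(r)^\kappa P_Q(r)^{1-\kappa}\le1 .
\]
Suppose that $\hat\Theta_t$ lies in a cell $i\in B_Q$ with $y_{ij}\ge0$. Then $P_Q(1)\le\sigma(-1/4)$ and $P_j(1)\ge\sigma(-1/8)$, so $f_j(1/2)\le1-c$. Since $f_j$ is convex and $f_j(1)=1$, we get $f_j(\kappa)\le1-c/\Lambda$. Averaging over $\hat\Theta_t$ and using $\log x\le x-1$,
\begin{equation}
\label{eq:drift}
\log S_t-\E[\log S_{t+1}\mid H^t,Q]\ge\frac c\Lambda\cdot
\frac{\sum_{i,j\in B_Q}q_t(i)q_t(j)^\kappa\one\{y_{ij}\ge0\}}{1/T+\sum_{j\in B_Q}q_t(j)^\kappa}.
\end{equation}

As $x^\kappa\le ex+e^{1-\Lambda}$ on $[0,1]$, the denominator is at most $e(q_t(B_Q)+1/T)$. For the numerator we use the Tur\'an-type argument of \citet{DMV19}. Join $i$ and $j$ by an edge if $y_{ij}<0$ and $y_{ji}<0$. This graph has no clique of size greater than $\eta$. By the theorem of \citet{MS65}, two independent draws from any distribution on its vertices are adjacent with probability at most $1-1/\eta$. By symmetry, they satisfy $y_{ij}\ge0$ with probability at least $1/(2\eta)$. So the numerator is at least $q_t(B_Q)^2/(2\eta)$.

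The right side of \eqref{eq:drift} is thus at least $c\,(q_t(B_Q)-1/T)/(\eta\Lambda)$. Finally, $\log S_{T+1}\ge-\log T$, and $S_1\le(n+1)/q_1(Q)$ gives $\E\log S_1\le\log(n+1)+\log n$. Summing \eqref{eq:drift} over $t$ and using \eqref{eq:FB},
\[
\E|F|\le4+C\eta\Lambda^2\le C\eta\,d^2\log^2\big((2+\beta)T\big).\qedhere
\]
\end{proof}

\end{document}
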